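\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[linkcolor=blue,colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\def\p{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\rd}{\,{\rm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\subjclass[2010]{93B05, 93B60, 35B27, 35L51}
\keywords{hyperbolic systems, partial controllability, homogenization, Bloch waves}

\title[A Weyl law for uniform control]{A Weyl law for the uniform control of a coupled hyperbolic system with an oscillating coefficient}
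\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider $n$ coupled wave equations on an interval, with an $\e$-periodic coefficient of class $W^{2,\infty}$ and $m\leq n$ boundary controls satisfying the Kalman condition. We determine the least number of dimensions of the final state that must be left uncontrolled, among all projections, spectral or not. Let the control time $T$ exceed an explicit threshold, and measure the data in a Sobolev norm adapted to the coupling. If the allowed cost tends to infinity and is $o(1/\e)$, this number is $(\mc D(T)+o(1))/\e$. The constant $\mc D(T)$ is an explicit integral involving the Bloch dispersion relation and the controllability indices, and it is positive unless the coefficient is constant. For a single control, and for generic couplings with several controls, the law persists for costs as large as $e^{o(1/\e)}$. Earlier low and high frequency results leave out a number of modes of order $\e^{-2}$ at this regularity. Finally, if $T$ also exceeds the threshold of the homogenized system and that system is controllable, nearly optimal projections can be chosen so that the weak limits of the controls are null controls for it.
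\end{abstract}

\maketitle

\section{Introduction}

Waves in a finely periodic medium cannot in general be driven to rest from the boundary at a cost independent of the period $\e$; see \cite{ABR}. The usual remedy is to control only a projection of the state. For a single string, Castro \cite{C} obtained uniform bounds for the modes $k\leq D/\e$ and, when the coefficient is in $W^{N+1,\infty}$, for the modes $k\geq C\e^{-1-1/N}$. Jena and Sufian \cite{JS} study the same two ranges for a coupled system with one control. Their results do not cover the region between the two ranges, which contains a number of modes of order $\e^{-2}$ when $N=1$. They also point out that the case of $m$ controls is untreated \cite[Remark 1.2]{JS}.

In this article we ask how far such results can be improved if the projection may be chosen freely. We prove a lower bound for the dimension of its kernel, and we construct projections that attain the bound to leading order.

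\subsection{Problem}
Let $a\in W^{2,\infty}(\mb R)$ be $1$-periodic, with $0<a_{\min}\leq a\leq a_{\max}$, and put $a^\e(x)=a(x/\e)$ for $\e\in(0,1)$. Let $A\in M_{n\times n}(\mb R)$ and $B\in M_{n\times m}(\mb R)$. For $f\in L^2(0,T;\mb R^m)$, consider
\begin{equation}\label{sys}
\begin{dcases}
\p_{tt}u-\p_x(a^\e\p_xu)+Au=0, & (t,x)\in(0,T)\times(0,1),\\
u(t,0)=0,\quad u(t,1)=Bf(t), & t\in(0,T),\\
(u,\p_tu)(0,\cdot)=U=(u^0,u^1).
\end{dcases}
\end{equation}
The solution is defined by transposition, and $(u,\p_tu)$ is continuous with values in the real space $\mc H=(L^2(0,1))^n\times(H^{-1}(0,1))^n$. The value $\e=0$ refers to the homogenized system, whose coefficient is the constant $a^0=(\int_0^1a^{-1})^{-1}$. Our standing hypothesis is the following.
\begin{itemize}
\item[(H1)] $B$ has rank $m$, and $(B|AB|\ldots|A^{n-1}B)$ has rank $n$.
\end{itemize}
The matrix $A$ need not be symmetric or diagonalizable. Let $\mc V_r$ be the range of $(B|\ldots|A^rB)$, with $\mc V_{-1}=\{0\}$. The \emph{controllability indices} $n_1\geq\dots\geq n_m\geq1$ of \cite{Br} are defined by
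\[
\#\{j:n_j>r\}=\dim\mc V_r-\dim\mc V_{r-1},\qquad r\geq0.
\]
Their sum is $n$. One of our lower bounds uses a second hypothesis.
\begin{itemize}
\item[(H2)] $n_1-n_m\leq1$.
\end{itemize}

\begin{rem}
Hypothesis (H2) says that $\dim\mc V_r=\min\{(r+1)m,n\}$ for all $r\geq 0$. It therefore holds for an open dense set of pairs $(A,B)$, and it follows from (H1) when $m=1$ or $m=n$.
\end{rem}

The spaces $\{\xi\in\mb R^m:A^rB\xi\in\mc V_{r-1}\}$ increase with $r$ and have codimension $\#\{j:n_j>r\}$. After an orthogonal change of the control variables, the $r$-th of them is spanned by the coordinate vectors with $n_j\leq r$. If $b_j$ denotes the $j$-th column of $B$, the vectors
\begin{equation}\label{basis}
e_{j,r}=A^rb_j,\qquad 1\leq j\leq m,\quad 0\leq r<n_j,
\end{equation}
then form a basis of $\mb R^n$. Those with second index at most $r$ span $\mc V_r$, and $A^{n_j}b_j\in\mc V_{n_j-1}$. We give $\mb R^n$ and $\mb C^n$ the norm for which this basis is orthonormal.

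Let $(\omega_k^2,\varphi_k)_{k\geq1}$ be the Dirichlet eigenpairs of $-\p_x(a^\e\p_x)$, with $\|\varphi_k\|_{L^2}=1$ and $\varphi_k'(0)>0$. We usually omit their dependence on $\e$. By the min-max principle, $\pi k\sqrt{a_{\min}}\leq\omega_k\leq\pi k\sqrt{a_{\max}}$. Expanding $u^0$ and $u^1$ in the basis $\varphi_ke_{j,r}$, we let $X^\e\subset\mc H$ be the space with norm
\begin{equation}\label{norm}
\|U\|_{X^\e}^2=\sum_{k,j,r}\left(\omega_k^{2r}|u^0_{k,j,r}|^2+\omega_k^{2r-2}|u^1_{k,j,r}|^2\right).
\end{equation}

\begin{rem}
If $m=n$, this norm is uniformly equivalent to that of $\mc H$. In general, a component reached through $r$ couplings must have $r$ more derivatives. The weights cannot be dropped. In particular, the uniform bound of \cite[Theorem 1.5]{JS}, which is stated in the norm of $\mc H$, does not hold in that norm when $n\geq2$; see Remark \ref{rem_weights}.
\end{rem}

\begin{defn}
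For $T,K>0$, a subspace $E\subset\mc H$ is a \emph{$(T,K)$-target} if for every $U\in X^\e$ there is a control such that
\[
\|f\|_{L^2(0,T)}\leq K\|U\|_{X^\e}\quad\text{and}\quad(u,\p_tu)(T,\cdot)\in E.
\]
The \emph{defect} $d^\e(T,K)\in\{0,1,\ldots,\infty\}$ is the least dimension of a $(T,K)$-target.
\end{defn}

Thus a projection of the state is null controllable at cost $K$ exactly when its kernel is a $(T,K)$-target.

For $z\geq0$, let $\kappa(z)$ be the Bloch wave number of
\begin{equation}\label{hill}
-(a(y)\phi')'=z^2\phi,\qquad y\in\mb R,
\end{equation}
that is, $\pi$ times the mean number of zeros per unit length of a nonzero real solution. It is constant on each spectral gap, and $1/\kappa'$ is the group velocity on the bands. With $s_+=\max\{s,0\}$, set
\begin{equation}\label{DT}
\ell=\int_0^1\frac{\rd y}{\sqrt{a(y)}},\qquad
\mc D(T)=\frac1\pi\sum_{j=1}^m\int_0^\infty\big(2n_j\kappa'(z)-T\big)_+\rd z.
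\end{equation}
Our main results are the following.

\begin{theorem}[Controllability]\label{thm_upper}
Assume (H1) and $T>2n_1\ell$. Then $\mc D(T)<\infty$, and for every $\delta>0$ there is a constant $K$, independent of $\e$, such that
\[
d^\e(T,K)\leq\frac{\mc D(T)+\delta}{\e}\qquad\text{for all small }\e.
\]
If $n_1=n_m$, in particular if $m=1$, the target can be chosen to consist of all states spanned by a set of at most $(\mc D(T)+\delta)/(2n\e)$ eigenfunctions $\varphi_k$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm_lower}
Assume (H1). Let $T>0$ and $0<d<\mc D(T)$. There is $c>0$ such that, for all small $\e$,
\begin{equation}\label{low1}
d^\e(T,c/\e)\geq d/\e.
\end{equation}
If (H2) also holds, then $c>0$ can be chosen so that, for all small $\e$,
\begin{equation}\label{low2}
d^\e(T,e^{c/\e})\geq d/\e.
\end{equation}
\end{theorem}

\begin{cor}[Weyl law]\label{cor_weyl}
Assume (H1) and $T>2n_1\ell$, and let $K_\e\to\infty$. Suppose that $\e K_\e\to0$, or that (H2) holds and $\e\log K_\e\to0$. Then
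\[
\lim_{\e\to0}\e\,d^\e(T,K_\e)=\mc D(T).
\]
The limit is zero if and only if $a$ is constant.
\end{cor}

The last result shows that the saving need not be made at the expense of the low frequencies. It uses a hypothesis that is necessary for its conclusion.
\begin{itemize}
\item[(H3)] For the homogenized system, every datum with finitely many nonzero modes is null controllable in time $T$.
\end{itemize}
By \cite[Theorem 1.1]{AT}, (H3) holds if $m=1$, (H1) holds, $T\geq2n/\sqrt{a^0}$, and $A$ has $n$ distinct eigenvalues, no two of which differ by $a^0\pi^2(k^2-l^2)$ with $k,l\in\mb N$, $k\neq l$.

\begin{theorem}[Homogenization]\label{thm_hom}
Assume (H1), (H3) and $T>2n_1/\sqrt{a^0}$. Then $K$ and the targets in Theorem \ref{thm_upper} can be chosen so that, for some $D>0$, all modes $k\leq D/\e$ vanish on the targets. Suppose further that $U^\e$ is bounded in $X^\e$, and that each of its coefficients in \eqref{norm} converges to the corresponding coefficient of some $U\in X^0$. Then the associated controls are bounded in $L^2(0,T;\mb R^m)$, and each weak limit point is a null control of the homogenized system with datum $U$.
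\end{theorem}

\subsection{Discussion}
Formula \eqref{DT} has a simple reading. Near $z/\e$, the frequencies $\omega_k$ have density $\kappa'(z)/\pi$. The $j$-th control has to meet $n_j$ conditions at each of them, and it has $T/2\pi$ degrees of freedom per unit of frequency. The number $\mc D(T)/\e$ is the total excess, counted over both signs of the frequency. The group velocity vanishes at the edge of a gap, so no control time removes the excess. The proof of \eqref{low2} uses only data with $\omega_k\leq C/\e$. Hence, under (H2), requiring finitely many additional powers of $\omega_k$ in \eqref{norm} does not reduce the defect to leading order either.

The closest earlier works are \cite{C,JS}, which rest on the spectral asymptotics of \cite{CZ1,CZ2}. The sharpness discussed in \cite{C} concerns cutoffs that retain a whole range of low or high frequencies. Theorem \ref{thm_upper} retains most of the middle region as well, and reduces the uncontrolled dimension from order $\e^{-1-1/N}$ to order $\e^{-1}$ already for $N=1$. To our knowledge, Corollary \ref{cor_weyl} is new even for $n=m=1$. A different remedy, an added interior feedback, is studied in \cite{PP,JS}. For low frequency results in several dimensions, see \cite{Le,LS,GWW,HZ}.

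Several of our tools are borrowed. Comparing a density with the number of degrees of freedom in a time interval goes back to Beurling \cite{Be} and Landau \cite{La}. Clusters of exponents are treated in \cite{U,BKL}, and for coupled strings with one control in \cite{AT}. Sobolev spaces graded by the Brunovsk\'y form appear in \cite{CLW} for interior control. Lemma \ref{lem_sampling} uses the Gaussian multiplier of sampling theory \cite{SS}. For semi-discrete wave equations, many modes near a band edge are combined in \cite{Ay} to produce an exponentially small observation.

We show below that $\mc D(T)=\infty$ for $T<2n_1\ell$, so Theorem \ref{thm_lower} rules out a defect of order $1/\e$ at bounded cost for such times. We prove no upper bound at $T=2n_1\ell$, and we do not claim \eqref{low2} without (H2).

\subsection{Outline}
Section \ref{sec_spec} contains the spectral estimates, which cover all frequencies. In Section \ref{sec_upper} we construct the controls and prove Theorems \ref{thm_upper} and \ref{thm_hom}. In Section \ref{sec_lower} we prove Theorem \ref{thm_lower} and Corollary \ref{cor_weyl}. The constants $c,C>0$ may change from line to line and never depend on $\e$. We write $\hat f(\omega)=\int e^{-i\omega t}f(t)\rd t$.

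\section{Spectral estimates}\label{sec_spec}

We use the following facts of Floquet theory \cite{E}. Let $\Delta(z)$ be half the trace of the monodromy matrix of \eqref{hill}. It is a nonconstant entire function. Put $\mc B=\{z>0:|\Delta(z)|<1\}$. The function $\kappa$ is continuous and nondecreasing. On $\mc B$ it is analytic and $\cos\kappa=\Delta$, and off $\mc B$ it takes values in $\pi\mb Z$. At the endpoints of a gap, that is, of a component of $\{z>0:|\Delta|>1\}$, one has $\Delta'\neq0$. In particular, $\kappa$ is locally absolutely continuous, and we write $\kappa(I)=\int_I\kappa'$.

Introduce the variable $s=\int_0^ya^{-1/2}$, regard $g=a^{1/4}$ as a function of $s$, and put $V=g'/g$. Then $V$ is Lipschitz and $\ell$-periodic, and \eqref{hill} becomes $(g^2\phi_s)_s=-z^2g^2\phi$. For real $\phi$, the function $\zeta=g(\phi_s+iz\phi)$ solves
\begin{equation}\label{dirac}
\zeta'=iz\zeta-V\bar\zeta.
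\end{equation}
Let $\Phi_z(s,s')$ be the real-linear propagator of \eqref{dirac}. It has determinant one, so it has the same norm as its inverse. Write $\mc M=\Phi_z(\ell,0)$ as $\zeta\mapsto\alpha\zeta+\beta\bar\zeta$. Then $|\alpha|^2-|\beta|^2=1$ and $\Delta=\re\alpha$, so that
\begin{equation}\label{ab}
\|\mc M\|=|\alpha|+|\beta|\leq1+2|\beta|,\qquad 1-\Delta^2=(\im\alpha)^2-|\beta|^2.
\end{equation}
For $z\in\mc B$ and $\nu\in\mb Z$, the Cayley--Hamilton theorem shows that the coefficient of $\bar\zeta$ in $\mc M^\nu$ is $\beta\sin(\nu\kappa)/\sin\kappa$. Hence
\begin{equation}\label{prop_bound}
\sup_{s,s'}\|\Phi_z(s,s')\|\leq\mu(z)^2\left(1+\frac{2|\beta|}{|\sin\kappa|}\right),\qquad
\mu(z):=\sup_{0\leq s\leq\ell}\|\Phi_z(s,0)\|\leq e^{\ell\|V\|_\infty}.
\end{equation}

Let $\zeta=\varrho e^{i\vartheta}$ be the solution with $\varrho(0)=1$ and $\vartheta(0)=0$. Then
\begin{equation}\label{prufer}
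\vartheta'=z+V\sin2\vartheta,\qquad(\log\varrho)'=-V\cos2\vartheta,\qquad
\p_z\vartheta(s,z)=\int_0^s\frac{\varrho(\sigma)^2}{\varrho(s)^2}\rd\sigma,
\end{equation}
where the last formula follows from $(\varrho^2\p_z\vartheta)'=\varrho^2$. The point $y=1/\e$ corresponds to $s=S$, with
\[
N_\e\ell\leq S<(N_\e+1)\ell,\qquad N_\e=\lfloor1/\e\rfloor.
\]
The number $z_k:=\e\omega_k$ is the unique solution of $\vartheta(S,z)=k\pi$.

\begin{lemma}\label{lem_count}
There is $C_0$ such that, for every $\e\in(0,1)$ and every bounded interval $I\subset[0,\infty)$,
\[
\big|\pi\,\#\{k:z_k\in I\}-N_\e\kappa(I)\big|\leq\ell|I|+C_0.
\]
\end{lemma}

\begin{proof}
The period map of the equation for $\vartheta$ is increasing and commutes with translation by $\pi$. Its translation number is $\kappa(z)$. Hence $|\vartheta(\nu\ell,z)-\nu\kappa(z)|\leq\pi$ for $\nu\in\mb N$. By \eqref{prufer},
\[
|\vartheta(S,z)-N_\e\kappa(z)-(S-N_\e\ell)z|\leq\pi+\ell\|V\|_\infty.
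\]
Since $\vartheta(S,\cdot)$ is increasing, it suffices to apply this at the endpoints of $I$.
\end{proof}

For $M\geq1$, we call $k$ \emph{$M$-regular} if $\|\Phi_{z_k}(s,s')\|\leq M$ for all $s,s'\in[0,S]$. We also define the normalized boundary flux
\[
\gamma_k=a^\e(1)\varphi_k'(1)/\omega_k.
\]

\begin{lemma}\label{lem_regular}
There is $c_M>0$, independent of $\e$, such that every $M$-regular $k$ satisfies $c_M\leq|\gamma_k|\leq1/c_M$ and $|\omega_k-\omega_l|\geq c_M$ for all $l\neq k$.
\end{lemma}

\begin{proof}
At $z=z_k$, integration by parts gives $\int_0^S\varrho^2\rd s=2z^2\int_0^{1/\e}\phi^2\rd y$. Moreover, $|a\phi_y|=g\varrho$ at the right endpoint. Rescaling, we get
\[
\gamma_k^2=\frac{2g(S)^2\varrho(S)^2}{\e\int_0^S\varrho^2\rd s}.
\]
The first assertion follows, because $M^{-1}\leq\varrho(s)/\varrho(S)\leq M$ and $\ell/2\leq\e S\leq2\ell$.

If $|z-z_k|\leq1/(MS)$, Duhamel's formula and Gronwall's lemma give $\|\Phi_z(s,s')\|\leq eM$ on $[0,S]^2$. Thus $\p_z\vartheta(S,z)\leq e^2M^2S$ for these $z$, and $|z_l-z_k|\geq\pi/(e^2M^2S)$ for $l\neq k$.
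\end{proof}

The next lemma confines the irregular behaviour at high frequencies to intervals of finite total length.

\begin{lemma}\label{lem_high}
There are $L_0,p_0,C$, consecutive compact intervals $\mc C_p$ $(p\geq p_0)$ covering a half-line, points $\xi_p\in\mc C_p$, and a summable sequence $w_p>0$ with the following properties. For $L\geq L_0$, put $I_p=\{z\in\mc C_p:|z-\xi_p|\leq Lw_p\}$.
\begin{itemize}
\item[(a)] If $z\in\mc C_p\setminus I_p$, then $\sup_{s,s'}\|\Phi_z(s,s')\|\leq1+C(L^{-1}+p^{-1})$.
\item[(b)] There is $C_L$ such that $|\beta|\leq C_Lw_p$ on $I_p$ and $\kappa(I_p)\leq C_Lw_p$.
\end{itemize}
\end{lemma}

\begin{proof}
For $0\leq s\leq\ell$, let $W(s,z)=\int_0^sV(\sigma)e^{-2iz\sigma}\rd\sigma$. Integration by parts shows that $W$ and $\p_zW$ are $O(1/z)$. Write $\Phi_z(s,0)\zeta=e^{izs}(\alpha_1(s)\zeta+\beta_1(s)\bar\zeta)$. The functions $\alpha_1,\beta_1$ are bounded, and
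\[
\alpha_1'=-W'\bar\beta_1,\qquad\beta_1'=-W'\bar\alpha_1,\qquad\alpha_1(0)=1,\quad\beta_1(0)=0.
\]
The identity $\beta_1=-W\bar\alpha_1+\int_0^sW\bar\alpha_1'$ gives $\beta_1=O(1/z)$. Hence $\alpha_1'$ and $\alpha_1-1$ are $O(1/z)$, and the same identity gives $\beta_1=-W+O(z^{-2})$. In particular, $\mu(z)\leq1+C/z$.

Next, $2iz\overline W=Ve^{2izs}-v$, where $v(s)=V(0)+\int_0^sV'e^{2iz\sigma}\rd\sigma$. Both $v$ and $v'$ are bounded uniformly in $z$, so $\int_0^\ell W'v=O(1/z)$. Therefore
\[
\alpha_1(\ell)=1+\int_0^\ell W'\overline W\rd s+O(z^{-2})=1-\frac{ic_0}{z}+O(z^{-2}),\qquad c_0=\frac12\int_0^\ell V^2.
\]
With $\psi(z)=\ell z-c_0/z$, we have shown that
\[
\alpha=e^{i\psi(z)}+O(z^{-2}),\qquad|\beta|\leq|W(\ell,z)|+Cz^{-2}.
\]
Define $\xi_p>0$ by $\psi(\xi_p)=p\pi$, and set
\[
\mc C_p=\{z>0:|\psi(z)-p\pi|\leq\pi/2\},\qquad w_p=|W(\ell,p\pi/\ell)|+p^{-2}.
\]
Up to a constant factor, the numbers $W(\ell,p\pi/\ell)$ are the Fourier coefficients of $V$. Since $V$ is periodic and $V'\in L^2(0,\ell)$, they are absolutely summable. As $\xi_p=p\pi/\ell+O(1/p)$, we have on $\mc C_p$
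\begin{equation}\label{cell}
|\beta|\leq C\Big(w_p+\frac{|z-\xi_p|}{p}\Big),\qquad
c|z-\xi_p|-Cw_p\leq|\im\alpha|\leq C(|z-\xi_p|+w_p).
\end{equation}

If $L_0$ and $p_0$ are large, then off $I_p$ we have $\im\alpha\neq0$ and $|\beta|/|\im\alpha|\leq C(L^{-1}+p^{-1})\leq1/2$. By \eqref{ab}, $z\in\mc B$ and $|\sin\kappa|\geq|\im\alpha|/2$. Now (a) follows from \eqref{prop_bound}.

The first bound in (b) follows from \eqref{cell}. Also, $|\sin\kappa|\leq|\im\alpha|$ for every $z$, so $|\sin\kappa|\leq C_Lw_p$ on $I_p$. For all but finitely many $p$ this is less than $1/2$. By continuity, $\kappa$ then stays within $\pi C_Lw_p/2$ of a single multiple of $\pi$ on $I_p$. Enlarging $C_L$ completes the proof.
\end{proof}

\begin{prop}\label{prop_few}
For every $\delta>0$ there is $M$ such that, for all small $\e$, at most $\delta/\e$ indices $k\in\mb N$ fail to be $M$-regular.
\end{prop}

\begin{proof}
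Take $L=L_0$ in Lemma \ref{lem_high}. If $z_k\in\mc C_p\setminus I_p$, then $k$ is regular with a fixed constant, by (a). The same is true if $z_k\in I_p$ and $w_p\leq\e$, since then $\|\mc M^\nu\|\leq(1+2C_L\e)^{1/\e}\leq e^{2C_L}$ for $|\nu|\leq N_\e$. If $w_p>\e$, then Lemma \ref{lem_count} and (b) show that $I_p$ contains at most $Cw_p/\e$ of the $z_k$. By summability, there is $Z$ such that at most $\delta/(2\e)$ indices with $z_k>Z$ are irregular.

Choose a finite union $\mc K$ of compact intervals in $\mc B\cap[0,Z]$ with $\kappa([0,Z]\setminus\mc K)\leq\delta$. By \eqref{prop_bound}, all $k$ with $z_k\in\mc K$ are $M$-regular for some $M$ independent of $\e$. By Lemma \ref{lem_count}, the set $[0,Z]\setminus\mc K$ contains at most $\delta/(\pi\e)+O(1)$ of the $z_k$.
\end{proof}

\begin{prop}\label{prop_Psi}
The function $\Psi(\tau)=\int_0^\infty(\kappa'-\tau)_+\rd z$ is finite and continuous for $\tau>\ell$, and infinite for $0<\tau<\ell$. If $a$ is not constant, then $\Psi(\tau)>0$ for all $\tau>0$.
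\end{prop}

\begin{proof}
If all propagators are bounded by $M$ on an interval of values of $z$, then $\p_z\vartheta(\nu\ell,z)\leq\nu\ell M^2$ there. Letting $\nu\to\infty$ gives $\kappa'\leq\ell M^2$. So if $\tau>\ell$ and $L$ is large, Lemma \ref{lem_high}(a) gives $\kappa'\leq\tau$ on $\mc C_p\setminus I_p$ for all large $p$. Hence $\Psi(\tau)\leq C+\sum_p\kappa(I_p)<\infty$. Continuity follows from convexity. For $\tau<\ell$, use $\kappa(z)=\ell z+O(1)$, which follows from \eqref{prufer}.

If there is a gap, then $\kappa'=|\Delta'|/\sqrt{1-\Delta^2}$ tends to infinity as $z\in\mc B$ approaches its edge, so $\Psi>0$. Suppose that there is none. The function $g\phi$ solves Hill's equation in the variable $s$, with the bounded periodic potential $Q=g''/g$. Borg's theorem \cite{Bo} states that a real integrable periodic potential without gaps is constant. Integrating $g''=Qg$ over a period gives $Q=0$. Hence $g$ is constant, and so is $a$.
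\end{proof}

\section{Uniform bounds for the control and homogenization}\label{sec_upper}

We first reduce \eqref{sys} to a moment problem. The vectors $u_k(t)=\int_0^1u\varphi_k\rd x\in\mb R^n$ satisfy
\begin{equation}\label{modal}
\ddot u_k+(\omega_k^2+A)u_k=-\omega_k\gamma_kBf.
\end{equation}
Define $G(\omega)e_{j,r}=\omega^re_{j,r}$. Define also $A_0e_{j,r}=e_{j,r+1}$ for $r<n_j-1$, and $A_0e_{j,n_j-1}=0$. The properties of the basis \eqref{basis} give
\[
G(\omega)B=B,\qquad\omega^{-1}G(\omega)AG(\omega)^{-1}=A_0+O(1/|\omega|).
\]
For complex $\omega$ of large modulus, the binomial series therefore defines an analytic matrix function
\begin{equation}\label{Omega}
\Omega(\omega)=\omega\big(I+\omega^{-2}G(\omega)AG(\omega)^{-1}\big)^{1/2}=\omega I+\tfrac12A_0+O(1/|\omega|),
\end{equation}
which is real for real $\omega$. Fix $k_*$, independent of $\e\in[0,1)$, such that $\Omega_k=\Omega(\omega_k)$ is defined and $\|\Omega_k/\omega_k-I\|\leq1/2$ for $k\geq k_*$. For these $k$, put
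\[
y_k=\omega_k^{-1}\big(G(\omega_k)\dot u_k+i\Omega_kG(\omega_k)u_k\big)\in\mb C^n.
\]
The map $(u_k,\dot u_k)\mapsto y_k$ is a real-linear bijection, and $|y_k|^2$ is uniformly comparable to the contribution of the $k$-th mode to \eqref{norm}. Equation \eqref{modal} becomes $\dot y_k=i\Omega_ky_k-\gamma_kBf$. Thus
\begin{equation}\label{moment}
e^{-iT\Omega_k}y_k(T)=y_k(0)-\gamma_k(\mc Tf)_k,\qquad(\mc Tf)_k:=\int_0^Te^{-it\Omega_k}Bf(t)\rd t.
\end{equation}
Let $\mc T_*$ be defined in the same way, with $\omega_kI+A_0/2$ in place of $\Omega_k$. In the basis \eqref{basis},
\begin{equation}\label{model}
(\mc T_*f)_{k,j,r}=\frac{1}{2^rr!}\,\hat f_j^{(r)}(\omega_k).
\end{equation}

\begin{lemma}\label{lem_pert}
Let $\mc S$ be a set of $M$-regular indices $k\geq k_0$, where $k_0\geq k_*$. For $f\in L^2(0,T;\mb C^m)$,
\[
\|\mc Tf\|_{\ell^2(\mc S)}\leq C\|f\|_{L^2},\qquad\|(\mc T-\mc T_*)f\|_{\ell^2(\mc S)}\leq Ck_0^{-1}\|f\|_{L^2},
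\]
where $C$ is independent of $\e$, $k_0$ and $\mc S$.
\end{lemma}

\begin{proof}
Since the frequencies are $c_M$-separated, $\sum_{k\in\mc S}|\hat h(\omega_k)|^2\leq C\|\hat h\|^2_{H^1(\mb R)}\leq C\|h\|^2_{L^2}$ for $h\in L^2(0,T)$. With $\Gamma_k=\Omega_k-\omega_kI$, we have
\[
(\mc Tf)_k=\sum_{\nu\geq0}\frac{(-i)^\nu}{\nu!}\Gamma_k^\nu B\,\widehat{t^\nu f}(\omega_k).
\]
By \eqref{Omega}, $\|\Gamma_k^\nu\|\leq C^\nu$ and $\|\Gamma_k^\nu-(A_0/2)^\nu\|\leq\nu C^\nu/k_0$. Summing over $\nu$ proves both bounds.
\end{proof}

\begin{rem}\label{rem_weights}
If $k\geq k_*$ is $M$-regular and the $k$-th mode vanishes at time $T$, then \eqref{moment} gives $|y_k(0)|\leq C\|f\|_{L^2}$. So the weights in \eqref{norm} are necessary. For example, let $m=1$ and $D>0$. For a suitable $M$ and small $\e$, Proposition \ref{prop_few} provides an $M$-regular $k$ between $D/(2\e)$ and $D/\e$. The datum $(\varphi_kA^{n-1}b_1,0)$ is bounded in $\mc H$, but any control that cancels its modes $k\leq D/\e$ has norm at least $c\e^{1-n}$.
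\end{rem}

We use Beurling's theorem \cite{Be} in the following form. Suppose that $\Lambda\subset\mb R$ is uniformly separated and that
\[
\limsup_{h\to\infty}\ \sup_{x\in\mb R}\frac{\#(\Lambda\cap[x,x+h])}{h}<\frac{T_0}{2\pi}.
\]
Then there is $c>0$ such that, for all finite sums,
\begin{equation}\label{beurling}
\int_0^{T_0}\Big|\sum_{\lambda\in\Lambda}c_\lambda e^{i\lambda t}\Big|^2\rd t\geq c\sum_{\lambda\in\Lambda}|c_\lambda|^2.
\end{equation}
We need a version with multiplicities, as in \cite{U,BKL}. We include its proof because the uniformity of the constant matters.

\begin{lemma}\label{lem_interp}
Let $q\in\mb N$, $\rho,c_1,C_1>0$ and $T>2\pi q\rho$. Suppose that $\Lambda\subset\mb R$ is $c_1$-separated and that $\#(\Lambda\cap J)\leq\rho|J|+C_1$ for every bounded interval $J$. For every $v\in\ell^2(\Lambda;\mb C^q)$ there is $f\in L^2(0,T;\mb C)$ with
\[
\hat f^{(r)}(\lambda)=v_{\lambda,r}\quad(\lambda\in\Lambda,\ 0\leq r<q),\qquad\|f\|_{L^2}\leq C\|v\|_{\ell^2}.
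\]
The constant depends only on $q,\rho,c_1,C_1,T$.
\end{lemma}

\begin{proof}
Fix $T_0\in(2\pi\rho,T/q)$. We claim that \eqref{beurling} holds with the same constant for all such $\Lambda$. Otherwise, there are finite sets $\Lambda_\nu$ satisfying the hypotheses whose best constants tend to zero. Translate them, which does not change the constants, so that $\min\Lambda_{\nu+1}\geq\max\Lambda_\nu+\nu$. Their union is separated. An interval of length $h\geq1$ meets $O(\sqrt h)$ of these sets, so it contains at most $\rho h+O(\sqrt h)$ points of the union. This contradicts Beurling's theorem.

By the claim and the Hahn--Banach theorem, there are functions $h_\lambda$, uniformly bounded in $L^2(0,T_0)$, with $\hat h_\lambda(\lambda')=\delta_{\lambda\lambda'}$ for $\lambda,\lambda'\in\Lambda$. Take $\chi\in C_c^\infty(0,T-qT_0)$ with $\int\chi=1$, and put
\[
H_\lambda(\omega)=\hat h_\lambda(\omega)^q\,\hat\chi(\omega-\lambda).
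\]
This function vanishes to order at least $q$ on $\Lambda\setminus\{\lambda\}$. At $\lambda$ it equals $1$, and its first $q$ derivatives are uniformly bounded. Solving a triangular system, we find a polynomial $Q_\lambda$ of degree less than $q$, with coefficients bounded by $C|v_\lambda|$, such that $F_\lambda(\omega)=Q_\lambda(\omega-\lambda)H_\lambda(\omega)$ has the prescribed derivatives at $\lambda$. Each $F_\lambda$ is the Fourier transform of a function supported in $[0,T]$, and
\[
|F_\lambda(\omega)|\leq C|v_\lambda|(1+|\omega-\lambda|)^{-2},\qquad\omega\in\mb R.
\]
By separation and the Cauchy--Schwarz inequality, $\hat f=\sum_\lambda F_\lambda$ converges in $L^2(\mb R)$ and has norm at most $C\|v\|_{\ell^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
We have $\mc D(T)=\pi^{-1}\sum_j2n_j\Psi(T/(2n_j))$. By Proposition \ref{prop_Psi} this is finite, and we can choose $\ell<\tau_j<\tau_j'<T/(2n_j)$ such that
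\begin{equation}\label{tau}
\frac1\pi\sum_j2n_j\Psi(\tau_j)\leq\mc D(T)+\frac\delta3.
\end{equation}
By Proposition \ref{prop_few}, choose $M$ so that at most $\delta/(6n\e)$ indices are not $M$-regular.

\medskip\noindent\textbf{Step 1. Selection of the modes.}
Fix $H$ so large that $\tau_jH+\ell+C_0\leq\pi\lfloor\tau_j'H/\pi\rfloor$ for all $j$, and divide $(0,\infty)$ into consecutive half-open blocks of length $H$. For $\e\leq1/H$ and each block $J$, Lemma \ref{lem_count} gives
\begin{equation}\label{block}
\#\{k:\omega_k\in J\}\leq\lfloor\tau_j'H/\pi\rfloor+\frac1{\pi\e}\int_{\e J}(\kappa'-\tau_j)_+\rd z.
\end{equation}
For each $j$, keep the first $\lfloor\tau_j'H/\pi\rfloor$ regular indices in every block, or all regular indices if there are fewer. Then delete those below a number $k_0\geq k_*$, to be fixed in Step 2. Call the resulting set $\mc S_j$. Summing the excess in \eqref{block} over all blocks, we obtain
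\begin{equation}\label{lost}
\#(\mb N\setminus\mc S_j)\leq\frac{\Psi(\tau_j)}{\pi\e}+\frac{\delta}{6n\e}+k_0.
\end{equation}

\noindent\textbf{Step 2. The moment problem.}
Let $\Pi$ be the restriction to the coordinates $(k,j,r)$ with $k\in\mc S_j$ and $r<n_j$. The set $\{\pm\omega_k:k\in\mc S_j\}$ satisfies the hypotheses of Lemma \ref{lem_interp} with $q=n_j$ and $\rho=\tau_j'/\pi$. The constants $c_1,C_1$ do not depend on $\e$ or $k_0$. Given values at the positive frequencies, extend them by $v_{-\lambda,r}=(-1)^r\overline{v_{\lambda,r}}$. The real part of the function given by the lemma then solves the same problem.

By \eqref{model}, the operator $\Pi\mc T_*$, acting on real controls, therefore has a real-linear right inverse bounded independently of $\e$ and $k_0$. Fix $k_0$ large. By Lemma \ref{lem_pert} and a Neumann series, $\Pi\mc T$ also has a real-linear right inverse $R^\e$, bounded independently of $\e$.

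\medskip\noindent\textbf{Step 3. The target.}
Let $E$ be the space of states for which $\Pi(e^{-iT\Omega_k}y_k)_k=0$. By \eqref{tau} and \eqref{lost},
\[
\dim E=\sum_j2n_j\,\#(\mb N\setminus\mc S_j)\leq\frac{\mc D(T)+\delta}{\e}
\]
for small $\e$. Given $U\in X^\e$, set $f=R^\e\Pi(y_k(0)/\gamma_k)_k$. Lemma \ref{lem_regular} gives $\|f\|_{L^2}\leq K\|U\|_{X^\e}$, and \eqref{moment} shows that the final state lies in $E$.

If $n_1=n_m$, take $\tau_j$ and $\tau_j'$ independent of $j$. The sets $\mc S_j$ then coincide, and $E$ consists of the states whose modes $k\in\mc S_1$ vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_hom}]
Since $\ell\leq1/\sqrt{a^0}$, the preceding proof applies, and we may take $\tau_j>1/\sqrt{a^0}$ in it. Expanding the monodromy of \eqref{hill} in powers of $z^2$ gives $\Delta(z)=1-z^2/(2a^0)+O(z^4)$. Hence $\kappa'(0+)=1/\sqrt{a^0}$. At $z=0$ the solutions $1/g$ and $ig$ of \eqref{dirac} are periodic, so $\beta=O(z)$. Thus, on some interval $(0,z_*]$, we have $\kappa'<\min_j\tau_j$ and the right side of \eqref{prop_bound} is bounded. Taking $M$ large enough, we see from \eqref{block} that every $\mc S_j$ contains all $k$ with $k_0\leq k\leq D/\e$, for some $D>0$.

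It remains to cancel the modes $k<k_0$. For fixed $k$, the frequency $\omega_k$ and the flux $\gamma_k$ converge to their homogenized values. Indeed, the system $\varphi'=v/a^\e$, $v'=-\omega^2\varphi$ has bounded coefficients that converge weakly-$*$. Its solution with $(\varphi,v)(0)=(0,1)$ therefore converges uniformly in $x$, locally uniformly in $\omega\in\mb C$. The convergence of the eigenvalues follows from Hurwitz's theorem.

Let $Y=(\mb R^{2n})^{k_0-1}$, and let $\mc L^\e f\in Y$ collect the modes $k<k_0$, at time $T$, of the solution with zero datum. By \eqref{modal}, $\mc L^\e\to\mc L^0$ in operator norm. Write $\mc T^\e$ for $\mc T$. By (H3), there is a linear map $R:Y\to L^2(0,T;\mb R^m)$ such that $\mc L^0R=I$ and $(\mc T^0Rv)_k=0$ for all $v\in Y$ and $k\geq k_0$.

We claim that $\|\Pi\mc T^\e R\|\to0$. Each fixed coordinate tends to zero. For $f\in C_c^1(0,T)$, integration by parts gives $|(\mc T^\e f)_k|\leq C_f/k$. By density and Lemma \ref{lem_pert}, the $\ell^2$ tails of $\Pi\mc T^\e f$ are small uniformly in $\e$, for each $f\in L^2$. Since $Y$ is finite-dimensional, the claim follows.

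Consequently, $\widetilde R^\e=(I-R^\e\Pi\mc T^\e)R$ is uniformly bounded, takes values in $\ker\Pi\mc T^\e$, and satisfies $\mc L^\e\widetilde R^\e\to I$. Adding an element of its range to the control of Step 3 cancels the modes $k<k_0$, keeps the final state in $E$, and costs at most $C\|U\|_{X^\e}$. This proves the first assertion.

For the second, fix $k$ and pass to the limit in the Duhamel formula for \eqref{modal}, along a sequence for which the controls converge weakly. The $k$-th mode vanishes at time $T$ for all small $\e$, so it vanishes for the homogenized solution too.
\end{proof}

\section{Lower bounds for the defect}\label{sec_lower}

We show that, on suitable frequency windows, $\mc T$ is very close to an operator whose rank is smaller than the number of moments. For a bounded interval $I$ of positive length, put $\nu_I=|I|/(2\pi\e)$.

\begin{lemma}\label{lem_sampling}
Let $\mc U\subset\mb C$ be an open neighbourhood of $\bar I$, and let $\tau,\delta,R>0$. There is $c>0$ such that, for small $\e$, some set $Z\subset\mc U$ of at most $(\tau+\delta)\nu_I$ points has the following property. If $F$ is analytic in $\mc U$, vanishes on $Z$, and satisfies $|F(w)|\leq e^{\tau|\im w|/(2\e)}$, then
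\[
|F(z)|\leq e^{-c/\e}\qquad\text{for all }z\in\mb C\text{ with }\dist(z,I)\leq R\e.
\]
\end{lemma}

\begin{proof}
Put $\sigma=\tau+\delta/2$ and $\Sigma(w)=\sin(\sigma w/(2\e))$. Choose $h>0$ so that $\sigma(|I|+4h)<(\tau+\delta)|I|$ and
\[
\{w:\dist(\re w,I)\leq2h,\ |\im w|\leq h\}\subset\mc U.
\]
Let $Q\supset I$ be a subrectangle of the same height whose vertical sides are at distance between $h$ and $2h$ from $I$ and pass midway between consecutive zeros of $\Sigma$. Let $Z$ be the set of zeros of $\Sigma$ in $Q$. For small $\e$, we have $\#Z\leq(\tau+\delta)\nu_I$ and $|\Sigma(w)|\geq\frac14e^{\sigma|\im w|/(2\e)}$ on $\p Q$.

Take $x\in\bar I$ with $|z-x|\leq R\e$. The function
\[
F_1(w)=\frac{F(w)}{\Sigma(w)}\exp\Big(-\frac{\delta(w-x)^2}{8h\e}\Big)
\]
is analytic near $Q$, and on $\p Q$ it satisfies
\[
|F_1(w)|\leq4\exp\Big(-\frac{\delta|\im w|}{8\e}-\frac{\delta(\re w-x)^2}{8h\e}\Big)\leq4e^{-\delta h/(8\e)}.
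\]
By the maximum principle, the same bound holds at $z$. Since $\Sigma(z)$ and $(z-x)^2/\e$ are bounded, the lemma follows.
\end{proof}

We say that a complex-linear operator between Hilbert spaces has \emph{$\eta$-rank at most $\rho$} if it is within $\eta$, in norm, of an operator of rank at most $\rho$. This is the case if its norm is at most $\eta$ on a closed subspace of codimension at most $\rho$. When operators are added or stacked, both parameters add.

\begin{proof}[Proof of Theorem \ref{thm_lower}]
Put $\mc E(P)=\sum_j(n_jP-T)_+$. Choose a finite union $\mc K$ of compact intervals in $\mc B$ such that
\begin{equation}\label{Kchoice}
\frac1\pi\int_{\mc K}\mc E(2\kappa')\rd z>d.
\end{equation}
Let $\delta>0$. Partition $\mc K$ into finitely many intervals $I$ of positive length, with numbers $P_I$, so that $|2\kappa'-P_I|<\delta$ on $\bar I$. Then $\kappa$ extends analytically, with the same inequality, to an open rectangle $\mc U_I\supset\bar I$ whose closure does not contain $0$. Let $J_I=\{k:z_k\in I\}$. By Lemma \ref{lem_count}, for small $\e$,
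\begin{equation}\label{JI}
(P_I-2\delta)\nu_I\leq\#J_I\leq C/\e.
\end{equation}
All these indices satisfy $k\geq c/\e$, and by \eqref{prop_bound} they are $M$-regular for a fixed $M$. Write $\mc T_If=((\mc Tf)_k)_{k\in J_I}$ for complex controls $f$.

\medskip\noindent\textbf{Claim I.}
\emph{On controls supported in a given subinterval of $[0,T]$ of length $\tau>0$, the operator $\mc T_I$ has $e^{-c/\e}$-rank at most $m(\tau+\delta)\nu_I$. For each $j$, the operator $f\mapsto((\mc T_*f)_{k,j,r})_{k\in J_I,\,r<n_j}$ on $L^2(0,T;\mb C^m)$ has $e^{-c/\e}$-rank at most $(T+\delta)\nu_I$.}

\smallskip\noindent\textit{Proof of the claim.}
Fix $R$ such that $\|\Omega_k-\omega_kI\|$ and $\|A_0/2\|$ are at most $R-1$. Let $t_1$ be the midpoint of the time interval. The function $F(w)=e^{iwt_1/\e}\hat f(w/\e)$ satisfies $|F(w)|\leq\sqrt T\|f\|_{L^2}e^{\tau|\im w|/(2\e)}$. By Lemma \ref{lem_sampling}, at most $(\tau+\delta)\nu_I$ continuous linear conditions on $f_j$ ensure that
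\[
|\hat f_j(\omega)|\leq Ce^{-c/\e}\|f\|_{L^2}\qquad\text{for }|\omega-\omega_k|\leq R,\ k\in J_I.
\]
The first assertion follows from Cauchy's formula
\[
(\mc Tf)_k=\frac1{2\pi i}\oint_{|\omega-\omega_k|=R}(\omega I-\Omega_k)^{-1}B\hat f(\omega)\rd\omega
\]
and $\#J_I\leq C/\e$, after decreasing $c$. The second follows from Cauchy's estimates, because \eqref{model} involves only $f_j$.

\medskip
The next claim expresses that controls applied one round trip apart act on nearly the same states.

\medskip\noindent\textbf{Claim II.}
\emph{Let $P=P_I$, and suppose that $T=qP+t_0$ with $q\in\mb N$ and $0<t_0<P$. On controls supported in $\bigcup_{p=0}^q[pP,pP+t_0]$, the operator $\mc T_I$ has $e^{-c/\e}$-rank at most $n(t_0+(2q+1)\delta)\nu_I$.}

\smallskip\noindent\textit{Proof of the claim.}
For $z\in\bar I$, equation \eqref{hill} has the distinct Floquet multipliers $e^{\pm i\kappa(z)}$. The corresponding solutions can be taken to be complex conjugates of each other. They are linearly independent, so neither has a zero. Normalize them to equal $1$ at $y=0$. After shrinking $\mc U_I$, they extend analytically to $w\in\mc U_I$ and have the form
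\[
\phi_\pm(y,w)=e^{\pm i\kappa(w)y}\chi_\pm(y,w),
\]
where $\chi_\pm$ is $1$-periodic in $y$ and $c\leq|\chi_\pm|\leq C$. Set $\Theta(w)=\phi_+(1/\e,w)/\phi_-(1/\e,w)$. The solutions vanishing at $0$ are the multiples of $\phi_+-\phi_-$, so $\Theta(z_k)=1$ for $k\in J_I$. Moreover, $|2\im\kappa(w)-P\im w|\leq\delta|\im w|$, which gives
\[
|\Theta(w)|\leq C\exp\big((-P\im w+\delta|\im w|)/\e\big).
\]
Consider the $\mb C^n$-valued analytic function
\[
F(w)=e^{iwt_0/(2\e)}\sum_{p=0}^q\Theta(w)^p\int_{pP}^{pP+t_0}e^{-it\Omega(w/\e)}Bf(t)\rd t.
\]
By \eqref{Omega}, $\|e^{-it\Omega(w/\e)}\|\leq Ce^{t\im w/\e}$. Since $|t-pP-t_0/2|\leq t_0/2$ in the $p$-th integral,
\[
|F(w)|\leq C\|f\|_{L^2}\exp\big((t_0+2q\delta)|\im w|/(2\e)\big).
\]
Also, $|F(z_k)|=|(\mc Tf)_k|$ for $k\in J_I$. Applying Lemma \ref{lem_sampling} to the $n$ components of $F$ proves the claim.

\medskip\noindent\textbf{Claim III.}
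\emph{There is a set $\mc J$ of triples $(k,j,r)$ with $z_k\in\mc K$ such that, if $\Pi$ is the restriction to $\mc J$, the operator $\Pi\mc T$ has $\eta$-rank at most $\rho$, where
\begin{equation}\label{excess}
\#\mc J-\rho\geq\sum_I\big(\mc E(P_I)-C_n\delta\big)\nu_I.
\end{equation}
Here $C_n$ depends only on $n$. One can take $\eta=C\e$ in general, and $\eta=e^{-c/\e}$ under (H2).}

\smallskip\noindent\textit{Proof of the claim.}
In general, take for each $I$ the triples with $k\in J_I$, $n_jP_I>T$ and $r<n_j$. Each such pair $(I,j)$ contributes at least $n_j(P_I-2\delta)\nu_I$ triples, by \eqref{JI}. By Claim I, it contributes at most $(T+\delta)\nu_I$ to the approximate rank of $\Pi\mc T_*$. Since $\|\Pi(\mc T-\mc T_*)\|\leq C\e$ by Lemma \ref{lem_pert}, we get \eqref{excess} with $\eta=C\e$.

Under (H2), write $n=mq+m_1$ with $0\leq m_1<m$. Then $m_1$ of the indices equal $q+1$, and the others equal $q$. Take all triples with $k\in J_I$ and $\mc E(P_I)>0$. Each such $I$ contributes at least $n(P-2\delta)\nu_I$ triples, where $P=P_I$.

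If $T\leq qP$, then $\mc E(P)=nP-mT$, and Claim I with $\tau=T$ gives the required bound.

Otherwise, $T=qP+t_0$ with $0<t_0<P$, and $\mc E(P)=m_1(P-t_0)$. Split $[0,T]$ into the set of Claim II and the $q$ remaining intervals of length $P-t_0$. By the two claims, $\mc T_I$ has $e^{-c/\e}$-rank at most
\[
\big(nt_0+mq(P-t_0)+C_n\delta\big)\nu_I=\big(nP-\mc E(P)+C_n\delta\big)\nu_I.
\]
Summing over $I$ proves the claim.

\medskip
We now complete the proof of the theorem. The function $\mc E$ is Lipschitz with constant $n$. By \eqref{Kchoice} and \eqref{excess}, we can fix $\delta$ so small that $2(\#\mc J-\rho)\geq d/\e$ for small $\e$. Let $\mc A$ have complex rank at most $\rho$ and satisfy $\|\Pi\mc T-\mc A\|\leq\eta$. Let $\gamma$ denote multiplication by $\gamma_k$ on $\mb C^{\mc J}$. It is uniformly bounded by Lemma \ref{lem_regular}.

Let $E$ be a $(T,K)$-target with $\dim E<d/\e$. Let $E'\subset\mb C^{\mc J}$ be its image under the real-linear map that sends a state to $\Pi(e^{-iT\Omega_k}y_k)_k$. The space $E'+\operatorname{ran}(\gamma\mc A)$ has real dimension less than $2\#\mc J$. Hence some unit vector $v\in\mb C^{\mc J}$ is orthogonal to it for the inner product $\re\langle\cdot,\cdot\rangle$.

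Let $U$ be the real datum for which $\Pi(y_k(0))_k=v$ and all other coordinates vanish. Then $\|U\|_{X^\e}\leq C$. If $f$ steers $U$ into $E$ at cost $K$, then $v-\gamma\Pi\mc Tf\in E'$ by \eqref{moment}. Therefore
\[
1=\re\langle\gamma\Pi\mc Tf,v\rangle=\re\langle\gamma(\Pi\mc T-\mc A)f,v\rangle\leq C\eta K.
\]
So no such target exists when $K<1/(C\eta)$. The two values of $\eta$ in Claim III give \eqref{low1} and \eqref{low2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_weyl}]
The defect is nonincreasing in $K$. Hence Theorem \ref{thm_upper} gives $\limsup\e\,d^\e(T,K_\e)\leq\mc D(T)$, and Theorem \ref{thm_lower} gives $\liminf\e\,d^\e(T,K_\e)\geq\mc D(T)$. If $a$ is constant, then $\kappa'=\ell$ and $\mc D(T)=0$. Otherwise, $\mc D(T)>0$ by Proposition \ref{prop_Psi}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} S. Avdonin and L. de Teresa, \emph{The Kalman condition for the boundary controllability of coupled 1-d wave equations}, arXiv:1902.08682.

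\bibitem{ABR} M. Avellaneda, C. Bardos and J. Rauch, \emph{Contr\^olabilit\'e exacte, homog\'en\'eisation et localisation d'ondes dans un milieu non-homog\`ene}, Asymptotic Anal. 5 (1992).

\bibitem{Ay} A. K. Ayd{\i}n, \emph{A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension}, arXiv:2612.47355.

\bibitem{BKL} C. Baiocchi, V. Komornik and P. Loreti, \emph{Ingham--Beurling type theorems with weakened gap conditions}, Acta Math. Hungar. 97 (2002), 55--95.

\bibitem{Be} A. Beurling, \emph{Interpolation for an interval in $\mb R^1$}, in The Collected Works of Arne Beurling, Vol. 2, Birkh\"auser, 1989.

\bibitem{Bo} G. Borg, \emph{Eine Umkehrung der Sturm--Liouvilleschen Eigenwertaufgabe}, Acta Math. 78 (1946), 1--96.

\bibitem{Br} P. Brunovsk\'y, \emph{A classification of linear controllable systems}, Kybernetika 6 (1970), 173--188.

\bibitem{C} C. Castro, \emph{Boundary controllability of the one-dimensional wave equation with rapidly oscillating density}, Asymptot. Anal. 20 (1999), 317--350.

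\bibitem{CZ1} C. Castro and E. Zuazua, \emph{Low frequency asymptotic analysis of a string with rapidly oscillating density}, SIAM J. Appl. Math. 60 (2000), 1205--1233.

\bibitem{CZ2} C. Castro and E. Zuazua, \emph{High frequency asymptotic analysis of a string with rapidly oscillating density}, European J. Appl. Math. 11 (2000), 595--622.

\bibitem{CLW} Y. Cui, C. Laurent and Z. Wang, \emph{On the observability inequality of coupled wave equations: the case without boundary}, arXiv:1810.00512.

\bibitem{E} M. S. P. Eastham, \emph{The Spectral Theory of Periodic Differential Equations}, Scottish Academic Press, 1973.

\bibitem{GWW} J. Geng, S. Wang and W. Wang, \emph{Uniform boundary observability for periodic waves, I: up to the $\e^{-1}$ eigenvalue scale}, arXiv:2610.33547.

\bibitem{HZ} Z. Huang and J. Zhuge, \emph{Uniform boundary observability for periodic wave equations with low frequency exponent $4/3$}, arXiv:2611.04661.

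\bibitem{JS} V. K. Jena and A. Sufian, \emph{Control and homogenization of a coupled hyperbolic system with an oscillating coefficient}, arXiv:2607.12413.

\bibitem{La} H. J. Landau, \emph{Necessary density conditions for sampling and interpolation of certain entire functions}, Acta Math. 117 (1967), 37--52.

\bibitem{Le} G. Lebeau, \emph{The wave equation with oscillating density: observability at low frequency}, ESAIM Control Optim. Calc. Var. 5 (2000), 219--258.

\bibitem{LS} F. Lin and Z. Shen, \emph{Uniform boundary controllability and homogenization of wave equations}, J. Eur. Math. Soc. 24 (2022), 3031--3053, and the erratum.

\bibitem{PP} P. Pedregal and F. Periago, \emph{Some remarks on homogenization and exact boundary controllability for the one-dimensional wave equation}, Quart. Appl. Math. 64 (2006), 529--546.

\bibitem{SS} G. Schmeisser and F. Stenger, \emph{Sinc approximation with a Gaussian multiplier}, Sampl. Theory Signal Image Process. 6 (2007), 199--221.

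\bibitem{U} D. Ullrich, \emph{Divided differences and systems of nonharmonic Fourier series}, Proc. Amer. Math. Soc. 80 (1980), 47--57.

\end{thebibliography}

\end{document}
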